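\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Halve}{\mathrm{Halve}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Recovery when Most Measurements Are Corrupted:\\
Noise-Stable List Decoding over the Reals up to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression-based blackbox optimizers estimate a gradient in $\R^d$ from $k$ function values. With Gaussian perturbations and LP decoding they survive arbitrary corruption of less than $23.9\%$ of these values. We show that an optimizer which designs its perturbations can survive any fixed fraction below $100\%$, with essentially the fewest possible measurements, if it may return a short list. Fix a rate $R\in(0,1)$, a list size $L$ and a fraction $\rho<\frac{L}{L+1}(1-R)$. For large $k$ and $d\le Rk$ we give a randomized construction of a real $k\times d$ matrix and a polynomial-time decoder. For every signal, every corruption of $\rho k$ measurements, and noise of known size $\eta$ on the others, one of the decoder's $L$ outputs is within $O(\eta)$ of the signal. The threshold is optimal. In particular, any $(1+\delta)d$ honest values among $O(d)$ determine the gradient of a smooth function up to a list of constant size. One trusted evaluation per step then gives the rate of gradient ascent on smooth concave functions, down to a noise floor. On smooth strongly concave functions, a list of bounded size converges linearly to that floor with no trusted evaluation. The constants do not depend on the dimension, but they are very large.
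\end{abstract}

\section{Introduction}

Policy search is often posed as the problem
\begin{equation}
\max_{\theta\in\R^d}F(\theta),
\end{equation}
where $F(\theta)$ is the reward of a policy and can only be evaluated, by a simulator or on a robot. Evolutionary strategies \cite{es} evaluate $F$ at a batch of points $\theta+\sigma g_1,\dots,\theta+\sigma g_k$ and turn the results into an ascent direction. Choromanski et al.\ \cite{rbo} observed that these values are noisy linear measurements of $\nabla F(\theta)$, so that the batch is an error-correcting code over the reals. Their Robust Blackbox Optimization (RBO) method decodes it by linear programming \cite{ct,dmt}. Suppose that $F$ is $\lambda$-smooth, that honest values have error at most $\epsilon$, and that a fraction below $\rho^*=0.239\ldots$ of the values is arbitrary. Then RBO finds the gradient to accuracy $O(\sqrt{\epsilon\lambda d})$ from $Cd$ evaluations, for a large enough constant $C$.

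Evaluations are expensive, and a simulator may be wrong far more often than it is right. So how many of the evaluations have to be honest? At least $d$ are needed even if we are told which ones they are. Once half are corrupted, no method can name the gradient, since the adversary can imitate a second function. One can still ask for a short list of candidates, and settle the choice with very little trusted data \cite{csv}.

We show that $(1+\delta)d$ honest evaluations suffice, wherever an adversary places them in a designed batch of size $O(d)$. Decoding takes polynomial time, and the accuracy is again $O(\sqrt{\epsilon\lambda d})$. More precisely, for every fixed ratio $R=d/k$ and list size $L$, the tolerable fraction of corruptions tends to $\frac{L}{L+1}(1-R)$ as $d\to\infty$. For example, with $90\%$ of the values corrupted, about $11d$ evaluations give a list of $100$ candidates, and fewer than $10d$ give no finite list. A single trusted evaluation picks an accurate candidate from the list. With the $20\%$ corruption used in the experiments of \cite{rbo}, about $1.7d$ evaluations give a list of one.

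We know of no earlier polynomial-time, noise-stable decoder that corrects an adversarial majority of $O(d)$ scalar measurements. Ours rests on two observations. First, if unknowns enter a block of measurements at geometrically decreasing amplitudes, then the block approximately reveals about as many unknowns as it has honest entries, whatever that number is. Second, an approximation is enough, because a linear code can be decoded again on the residual.

Section 2 formulates the problem, proves the converse and gives the algorithm. Section 3 describes the perturbations, and Section 4 states the theorems. The remaining proofs are in the Appendix.

\section{A List-Decoding Perspective on Gradient Estimation}

An honest evaluation at $\theta+\sigma g_i$ equals $F(\theta)+\ip{g_i}{\sigma\nabla F(\theta)}$, up to the evaluation error and a Taylor remainder. We therefore study measurements $y\approx Zv$, where $Z\in\R^{k\times d}$ has rows $z_i$. Because of the remainder, even the honest entries of $y$ are inexact. We normalize the operator norm by $\|Z\|\le\sqrt k$, which is the scale of a standard Gaussian matrix.

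\begin{definition}[agreement and covers]
For $x,y\in\R^k$ let $\agr_\eta(x,y)=\#\{i:|x_i-y_i|\le\eta\}$. A set $X$ \emph{$r$-covers} a set $\mathcal V$ if every point of $\mathcal V$ is within Euclidean distance $r$ of a point of $X$.
\end{definition}

The signals that could have produced $y$ form the set
\begin{equation}\label{eq:V}
\mathcal V=\{v\in\R^d:\ \agr_\eta(Zv,y)\ge(1-\rho)k\}.
\end{equation}
The decoder must $K\eta$-cover $\mathcal V$ with $L$ points, where $K$ does not depend on $k$ or $d$.

\subsection{The limit for a list of size $L$}

\begin{definition}[coefficient $\rho_L$]
For $R\in(0,1)$ and an integer $L\ge1$, let $\rho_L(R)=\frac{L}{L+1}(1-R)$.
\end{definition}

This is the generalized Singleton bound of coding theory \cite{st20}. Its limit $1-R$ as $L\to\infty$ is the list-decoding capacity. The usual argument shows that adaptive measurements cannot beat it.

\begin{lemma}\label{lem:converse}
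Let a deterministic procedure make $k\ge d$ linear measurements of $v\in\R^d$, possibly adaptively, and output $L$ vectors. If $\lceil\frac{L}{L+1}(k-d+1)\rceil$ answers may be corrupted, then the distance from $v$ to the output can be made arbitrarily large, even when the other answers are exact.
\end{lemma}

\begin{proof}
Answer $0$ to the first $d-1$ queries. Choose $u\ne0$ orthogonal to them, and answer the other queries according to $0,u,\dots,Lu$ in rotation. Each of these $L+1$ signals disagrees with at most $\lceil\frac{L}{L+1}(k-d+1)\rceil$ answers. One of them is at distance at least $\|u\|/2$ from every output, and $\|u\|$ is arbitrary.
\end{proof}

Taking $F$ linear shows that the same limit applies to gradient recovery.

\subsection{A refinement-based algorithm}

The algorithm has two ingredients. The first is a matrix for which the distance to the signal can be halved, at any agreement above the rate.

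\begin{lemma}[halving]\label{lem:halve}
Fix $0<R<\alpha_0\le1$. There are constants $\eta_0\in(0,1)$ and $N_0$ with the following property. For $d\le Rk$, one can construct in randomized polynomial time a rational $k\times d$ matrix $Z_0$ with $\|Z_0\|\le\sqrt k/2$, and a deterministic polynomial-time procedure $\Halve$. With probability $1-o(1)$, for every $y$ the set $\Halve(y)$ has at most $N_0$ points and $\frac12$-covers
\[
\{v:\ \|v\|\le1,\ \agr_{\eta_0}(Z_0v,y)\ge\alpha_0k\}.
\]
\end{lemma}

Repeated halving multiplies the number of candidates, so we also need to prune. Lemma \ref{lem:halve} tolerates noise proportional to $\|v\|$, and hence it survives a small change of the matrix. We use this freedom to make the matrix generic. Let $\Gamma$ be a $k\times d$ matrix of independent standard Gaussians, each rounded to a multiple of $k^{-2}$.

\begin{lemma}[few separated candidates]\label{lem:list}
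Fix $L\ge1$, $\gamma\in(0,1)$ and $\zeta\in(0,1/8]$. There is a constant $K_0$ with the following property. Let $d\le k$, $\|Z_0\|\le\sqrt k/2$ and $Z=Z_0+\zeta\Gamma$. With probability $1-o(1)$, for all $y$, all $\eta>0$, and all nonempty sets $X$ of at most $L+1$ vectors with pairwise distances greater than $K_0\eta$,
\[
\sum_{v\in X}\agr_\eta(Zv,y)\le k+(|X|-1)(d+\gamma k).
\]
\end{lemma}

Given $\rho<\rho_L(R)$, put $\alpha=1-\rho$ and $\gamma=(\rho_L(R)-\rho)/3$, so that
\begin{equation}\label{eq:alpha}
\alpha=\frac{1+LR}{L+1}+3\gamma>R+3\gamma .
\end{equation}
Take $Z_0$ and $\eta_0$ from Lemma \ref{lem:halve} with $\alpha_0=\alpha-\gamma$. Fix a rational $0<\zeta\le\eta_0\sqrt\gamma/8$. Our measurement matrix is
\begin{equation}\label{eq:Z}
Z=Z_0+\zeta\Gamma .
\end{equation}
Take $K_0$ from Lemma \ref{lem:list}, and fix integers $A\ge1+\gamma^{-1/2}$ and $q$ with $2^{q-1}\ge K_0A+1$.

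\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: List decoding by refinement}

\textbf{Input:} $y\in\R^k$ and $\eta>0$. \quad\textbf{Output:} a set $X$ of at most $L$ vectors.

Set $X=\{0\}$, and let $r$ be the least power of two with $r\ge K_0(\|y\|_\infty+\eta)$.

\textbf{While} $r\ge2^{q+1}\eta/\eta_0$:
\begin{enumerate}
\item For $s=r,r/2,\dots,r/2^{q-1}$, replace $X$ by $\bigcup_{x\in X}\big(x+s\,\Halve((y-Zx)/s)\big)$.
\item Put $s=r/2^q$. Discard every $x\in X$ with $\agr_{As}(Zx,y)<(\alpha-\gamma)k$.
\item Replace $X$ by a maximal subset with pairwise distances greater than $K_0As$.
\item Replace $r$ by $r/2$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Refinement versus earlier decoders}

For Gaussian rows, $\rho^*$ is the exact threshold of LP decoding \cite{dmt,kp}. List-decodable regression handles any honest fraction $\alpha$, but its algorithms use $d^{\mathrm{poly}(1/\alpha)}$ samples \cite{kkk,ry,ik}. Statistical query lower bounds of the same form hold when outliers may have arbitrary covariates \cite{dkpps}. Recent work on random designs treats estimation rates for $\rho<1/2$ \cite{dgkpx}, or errors that are independent of the covariates \cite{cs}. Spatially coupled designs approach $R=1-\rho$ when the errors are independent of the matrix \cite{djm,bkzz}. Our adversary sees the matrix and the signal.

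Reed--Solomon codes can be list decoded in exact arithmetic \cite{gs}. They are not stable: for the usual nodes, a polynomial can be exponentially smaller on the honest nodes than on the others. Over finite alphabets, capacity is reached by folded Reed--Solomon codes \cite{gr}, and by the expander construction of Alon, Edmonds and Luby \cite{ael}, as shown in \cite{jmst,st25,js}. Those codes count errors in bundles of symbols. Our adversary pays per real number and can damage every bundle.

Several parts of our proof are borrowed. The expander routing is that of \cite{ael}. Our selection of local candidates follows the spectral and regularity-based decoders of \cite{gi,st25,js}, and Lemma \ref{lem:rank} is a form of the local-to-global inequality of \cite{brs}. The exact part of Lemma \ref{lem:local} combines arguments from \cite{zp,krsw}, as in \cite{ls}. Generic codes are known to attain $\rho_L$ in the absence of noise \cite{bgm}, and the partition in the proof of Lemma \ref{lem:list} is a quantitative version of one due to Chen and Zhang \cite{cz}. Sending layers at different amplitudes is superposition coding \cite{cover}; see also \cite{pet}. The new step is to combine such layers with refinement, which turns scalar errors into a form that an expander code can correct with negligible loss of rate.

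\section{Layered Perturbations}

Suppose that we cut the measurements into blocks of constant size $D$ and decode each by exhaustive search. If a block carries $t$ unknowns, it fails when it has fewer than $t$ honest entries and wastes the surplus when it has more. The adversary decides how the honest entries are distributed, so no choice of $t$ reaches capacity.

Instead let $D=Jh$, and let a block carry $J$ \emph{layers} $x_1,\dots,x_J\in\R^h$ of bounded size. For a generic $D\times D$ matrix $G$ and a small constant $\beta$, measure
\begin{equation}\label{eq:layer}
G\,(x_1,\ \beta x_2,\ \dots,\ \beta^{J-1}x_J)\in\R^D .
\end{equation}
Write $G_s$ for the first $s$ columns of $G$. For every $j$, the vector \eqref{eq:layer} is within $O(\beta^j)$ of the range of $G_{jh}$. So $(j+1)h$ honest entries determine $x_1,\dots,x_j$ to accuracy $O(\beta)$, up to a short list. This holds for all $j$ at once, and the block adds no redundancy.

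\subsection{Routing the layers through an expander}\label{sec:construction}

Let $n=\lfloor k/D\rfloor$, and take an $h$-regular bipartite expander with $n$ vertices on each side. Give every edge $J$ \emph{slots}, one per layer, so that each vertex sees $D$ slots. Let $t$ be slightly larger than $RD$. The linear map $v\mapsto Z_0v$ has three stages.
\begin{enumerate}
\item Compute $m=Ev\in\R^{nt}$, where the range of $E$ is a subspace on which the $\ell_1$ and $\ell_2$ norms are comparable. Give each left vertex $u$ a piece $m_u\in\R^t$ of $m$.
\item Each left vertex $u$ writes the $D$ entries of $G_tm_u$ in its slots.
\item Each right vertex $w$ reads its slots as layers $x_{w,1},\dots,x_{w,J}\in\R^h$ and emits the $D$ measurements \eqref{eq:layer}.
\end{enumerate}
The last $k-nD$ rows of $Z_0$ are zero. Right vertices reveal very different numbers of layers. By expansion, however, almost every left vertex has close to the average number of revealed slots, and this exceeds $t$. A singular value decomposition produces a bounded number of ways to choose among the local candidates. LP decoding repairs the few left vertices that fail.

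\subsection{Time complexity}

A call to $\Halve$ performs $O(k)$ searches of constant size, one singular value decomposition of order $O(k)$, and a constant number of linear programs. Algorithm 1 makes $O(\log(2+\|y\|_\infty/\eta))$ calls. Thus the exponent of the running time is absolute, and only the leading constant depends on $R$, $L$ and $\rho$. The perturbations are fixed in advance, so all $k$ evaluations can run in parallel.

\section{Provably Robust Gradient Recovery up to Capacity}

Throughout this section we fix $R\in(0,1)$, an integer $L\ge1$, and $0\le\rho<\rho_L(R)$. The constants $K$ and $K'$ depend only on these three numbers. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\le Rk$. With probability $1-o(1)$ as $k\to\infty$, the matrix \eqref{eq:Z} satisfies $\|Z\|\le\sqrt k$ and has the following property. For every $y$ and $\eta>0$, Algorithm 1 runs in polynomial time and returns at most $L$ vectors. Every $v\in\R^d$ that satisfies $|y_i-\ip{z_i}{v}|\le\eta$ for at least $(1-\rho)k$ indices is within $K\eta$ of one of them.
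\end{theorem}

By Lemma \ref{lem:converse}, $\rho_L(R)$ cannot be replaced by a larger number. Every honest fraction $\alpha>R$ is covered, with $L=\lfloor(1-R)/(\alpha-R)\rfloor$.

\begin{theorem}\label{thm:grad}
Let $d+1\le Rk$. One can construct $g_1,\dots,g_k\in\R^d$ in randomized polynomial time so that, with probability $1-o(1)$, the following holds for every $\lambda$-smooth $F:\R^d\to\R$, every $\theta$ and every $\epsilon>0$. Put $\sigma=\sqrt{\epsilon/(\lambda d)}$. Suppose that at least $(1-\rho)k$ of the values reported at the points $\theta+\sigma g_i$ have error at most $\epsilon$, while the others are arbitrary.
\begin{enumerate}
\item[(a)] In polynomial time one can compute at most $L$ vectors, one of which is within $\xi=K'\sqrt{\epsilon\lambda d}$ of $\nabla F(\theta)$.
\item[(b)] With one more evaluation, chosen after the batch and trusted to have error at most $\epsilon$, one can compute a single vector within $\xi$ of $\nabla F(\theta)$.
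\end{enumerate}
\end{theorem}

No honest value of $F(\theta)$ itself is needed. The guarantee is uniform, so the same perturbations serve for any number of iterations. In the next two theorems we assume that the construction has succeeded and that \emph{every} batch satisfies the hypothesis of Theorem \ref{thm:grad}.

\begin{theorem}\label{thm:concave}
Let $F:\R^d\to\R$ be concave and $\lambda$-smooth. Let $\theta^*$ maximize $F$ over a closed convex set $\Theta$ of diameter $\mathcal B$. Starting from $\theta_0\in\Theta$, run projected gradient ascent with step $1/\lambda$ and the estimates of Theorem \ref{thm:grad}(b). After $T$ batches and $T$ trusted evaluations,
\[
F(\theta^*)-\frac1T\sum_{t=1}^{T}F(\theta_t)\le\frac{\lambda\mathcal B^2}{2T}+\mathcal B\xi .
\]
\end{theorem}

The number of trusted evaluations therefore does not grow with $d$. With none at all, following every candidate would produce $L^T$ trajectories. Strong concavity lets us prune them.

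\begin{theorem}\label{thm:strong}
Let $F:\R^d\to\R$ be $\lambda$-smooth and $\mu$-strongly concave, with maximizer $\theta^*$ and $\|\theta_0-\theta^*\|\le\mathcal B$. There is a constant $N$, depending only on $L$ and $\lambda/\mu$, with the following property. For every $T$, at most $NT$ batches and no trusted evaluation suffice to compute at most $N$ points, one of which is within $\max\{2^{-T}\mathcal B,\ 1000\,\xi/\mu\}$ of $\theta^*$.
\end{theorem}

\section{Conclusion}

With designed perturbations, polynomial-time and noise-stable gradient recovery reaches the information-theoretic threshold for every fixed rate and list size. An adversary who corrupts evaluations then costs the optimizer hardly more than one who deletes them, apart from a short list. The result is asymptotic. Our constants are far too large for practice, and we report no experiments. We also make no claim about centered Gaussian perturbations, about the reuse of old samples, or about an adversary who can corrupt entire batches. It remains open whether $K$ and the leading constant of the running time can be made moderate.

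\newpage
\section{Appendix}

\subsection{Definitions and standard facts}

Unmarked norms are Euclidean norms of vectors and operator norms of matrices. A function $F$ is $\lambda$-smooth if $\nabla F$ is $\lambda$-Lipschitz. It is $\mu$-strongly concave if $F+\frac\mu2\|\cdot\|^2$ is concave. Polynomial time means polynomial in $k$ and the bit length of the rational input. Constants, and matrices of constant size, are built into the algorithms. We always take $k$ large in terms of these constants.

We use the standard bound $\|\Gamma\|\le4\sqrt k$, which holds with probability $1-o(1)$ for $d\le k$, and two published results.

\begin{fact}[Kashin; Garnaev and Gluskin; see {\cite[Theorem 2.12]{glr}}]\label{fact:kashin}
For every $\nu\in(0,1)$ there is an integer $\Delta$ such that, with probability $1-o(1)$, every $x$ in the kernel of a uniformly random $\lceil\nu N/2\rceil\times N$ sign matrix satisfies $\sqrt N\|x\|\le\Delta\|x\|_1$.
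\end{fact}

\begin{fact}\label{fact:exp}
For every $\omega>0$ there is an integer $h$ such that, for all large $n$, one can construct in polynomial time an $h$-regular bipartite multigraph on $n+n$ vertices with $\|P-\frac1n\mathbf 1\mathbf 1^\top\|\le\omega$. Here $hP_{uw}$ is the number of edges between $u$ and $w$.
\end{fact}

For Fact \ref{fact:exp}, take the double cover of a fixed power of a $4$-regular expander from \cite{alon}.

\subsection{Two supporting lemmas}

Let $D=Jh$ and $\phi(\ell)=(\ell J)^{\ell J}$. Call $a\in\R^s$ \emph{$\delta$-consistent} with finite sets $Y_1,\dots,Y_D\subset\R$ if $\dist((G_sa)_i,Y_i)\le\delta$ for at least $s+h$ indices $i$. It is essential below that $\phi$ does not depend on $h$.

\begin{lemma}\label{lem:local}
For all positive integers $J,h,\ell_1$ there are a rational $D\times D$ matrix $G$ with entries in $[-1/D,1/D]$ and an integer $H\ge1$ such that the following hold for $1\le s\le D-h$, $1\le\ell\le\ell_1$ and $\delta>0$.
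\begin{enumerate}
\item[(i)] If $s$ entries of $G_sa$ are at most $\delta$ in absolute value, then $\|a\|_\infty\le H\delta$.
\item[(ii)] Given sets $Y_i$ of size at most $\ell$, a bounded number of linear programs of bounded size yields at most $\phi(\ell)$ vectors such that every $\delta$-consistent $a$ is within $H\delta$ of one of them in $\ell_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of $G$.} Fix $s$ and $\ell$, and put $p=\ell J+1$. Suppose that linearly independent vectors $a_1,\dots,a_p$ are $0$-consistent with some sets of size at most $\ell$. Record which element of $Y_i$, if any, each vector hits in row $i$. There are finitely many such patterns.

If $p_i$ of the vectors hit $Y_i$, then row $i$ of $G_s$ is orthogonal to at least $p_i-\ell$ linearly independent differences of them. So for a fixed pattern and fixed vectors, $G_s$ satisfies at least
\[
p(s+h)-\ell D=ps+h
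\]
independent linear equations. The vectors have $ps$ parameters. Hence the matrices $G_s$ for which the pattern can occur form a semialgebraic set of dimension at most $Ds-h$, which is nowhere dense.

Choose a rational $G$, with entries in $[-1/D,1/D]$, that avoids these sets for all $s$, $\ell$ and patterns, and for which every $s\times s$ minor of every $G_s$ is nonzero. The second condition gives (i), with some constant $H_1$. The first shows that the $0$-consistent vectors span a space of dimension at most $\ell J$.

\emph{Exact count.} We claim that an affine space of dimension $j$ contains at most $(\ell J)^j$ vectors that are $0$-consistent. This is clear for $j=0$. For $j\ge1$, the nonzero minors imply that at most $s-1$ coordinates of $G_sa$ are constant on the space. So every consistent vector hits $Y_i$ in at least $h$ nonconstant coordinates. There are at most $D\ell$ pairs consisting of a nonconstant coordinate $i$ and an element of $Y_i$, and each pair cuts out an affine space of dimension $j-1$. Double counting gives the bound $(D\ell/h)(\ell J)^{j-1}=(\ell J)^j$. Thus at most $\phi(\ell)$ vectors are $0$-consistent.

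\emph{Noise.} Take $\phi(\ell)+1$ vectors that are $\delta$-consistent. Regard both the vectors and the elements of the $Y_i$ as unknowns. Their hits say that they solve a homogeneous linear system $Bx=0$ up to $\|Bx\|_\infty\le\delta$. Only finitely many matrices $B$ can arise. So there is a constant $H_2$ such that $x$ is within $H_2\delta$ of $\ker B$ in $\ell_\infty$. In an exact solution two of the vectors coincide, by the exact count. Hence two of the original vectors are within $2H_2\delta$ of each other.

For each choice of $s+h$ indices and one element of $Y_i$ at each, find a vector that meets these targets within $\delta$, if there is one. By (i), every $\delta$-consistent vector is within $2H_1\delta$ of a vector found. Keep a maximal subset of the vectors found with pairwise $\ell_\infty$ distances greater than $2H_2\delta$. It has at most $\phi(\ell)$ elements, and any integer $H\ge2H_1+2H_2$ works.
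\end{proof}

\begin{lemma}\label{lem:rank}
Let $Q$ be an $N\times N$ doubly stochastic matrix with $\|Q-\frac1N\mathbf 1\mathbf 1^\top\|\le\omega$, and let $0\le M\le\ell Q$ entrywise. If $M$ has $r\ge1$ singular values that are at least $\tau>0$, then $\tau^2\le\ell^2(\omega+r^{-1/2})$.
\end{lemma}

\begin{proof}
Arrange the corresponding left and right singular vectors as two $N\times r$ matrices. Let $a_i$ and $b_j$ be their rows, divided by $\sqrt r$. Then $\sum_i\|a_i\|^2=1$ and $\sum_{i,i'}\ip{a_i}{a_{i'}}^2=1/r$, and likewise for the $b_j$. Put $\tilde a_i=a_i\otimes a_i/\|a_i\|$ and $\tilde b_j=b_j\otimes b_j/\|b_j\|$, with $0/0=0$. By Cauchy--Schwarz,
\[
\tau\le\sum_{i,j}M_{ij}\ip{a_i}{b_j}
\le\ell\Big(\sum_{i,j}Q_{ij}\|a_i\|\|b_j\|\Big)^{1/2}\Big(\sum_{i,j}Q_{ij}\ip{\tilde a_i}{\tilde b_j}\Big)^{1/2}.
\]
The first sum in parentheses is at most $1$. Since $\|\tilde a_i\|=\|a_i\|$ and $\|\tilde b_j\|=\|b_j\|$, the second is at most $\omega+\frac1N\|\sum_i\tilde a_i\|\,\|\sum_j\tilde b_j\|$. Finally, $\|\sum_i\tilde a_i\|^2\le\sum_{i,i'}|\ip{a_i}{a_{i'}}|\le Nr^{-1/2}$, and the same bound holds for the $\tilde b_j$.
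\end{proof}

\subsection{Proof of Lemma \ref{lem:halve}}

\paragraph{Constants.} We choose them in the following order.
\begin{itemize}
\item Take an integer $J$ such that $\nu=1/J$ satisfies $R+8\nu\le\alpha_0$. Take $\Delta$ from Fact \ref{fact:kashin}.
\item Put $\ell_1=J\phi(1)$, $\ell=\phi(\ell_1)$, $\tau=\nu/(17\Delta)$ and $\omega=\tau^2/(2\ell^2)$.
\item Take $h$ from Fact \ref{fact:exp}. Put $D=Jh$ and $t=\lceil RJ+1\rceil h$, so that $R+\nu\le t/D<R+2\nu$.
\item Take $G$ and $H$ from Lemma \ref{lem:local}. Put $\beta=1/(192\Delta DH^3J)$ and $\eta_0=\beta^J$.
\end{itemize}
Note that $\|G\|\le1$ and that every row of $G$ has $\ell_1$ norm at most $1$.

Apply Fact \ref{fact:kashin} with $N=nt$. This is the only random step. The kernel has dimension at least $(R+\nu/2)nD-1\ge d$. Take $d$ orthogonal rational vectors in it, and scale them to form the columns of a matrix $E$ with
\[
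\tfrac12\sqrt n\,\|v\|\le\|Ev\|\le\sqrt n\,\|v\|.
\]
Define $Z_0$ as in Section \ref{sec:construction}. Stages 2 and 3 do not increase norms, so $\|Z_0\|\le\sqrt n\le\sqrt k/2$.

We now describe $\Halve(y)$. For the analysis, fix any $v$ with $\|v\|\le1$ and $\agr_{\eta_0}(Z_0v,y)\ge\alpha_0k$. Let $m_u$ and $x_w=(x_{w,1},\dots,x_{w,J})$ be the values produced by this $v$. The procedure itself does not depend on $v$.

\paragraph{Step 1: labels on the right.} For each right vertex $w$ and each $1\le j\le J-1$, apply Lemma \ref{lem:local}(ii) with $s=jh$ and tolerance $2J\beta^j$. The sets $Y_i$ are the single entries of $y$ in the block of $w$. Divide layer $i$ of each output by $\beta^{i-1}$. The result is a \emph{label} of $w$, which proposes values for the slots of $w$ in layers $1,\dots,j$. Add an empty label, which proposes nothing. Each $w$ has at most $\ell_1$ labels.

Let $c_w$ be the number of entries in the block of $w$ at which $y$ and $Z_0v$ differ by at most $\eta_0$. Put
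\[
j(w)=\max\{0,\lfloor c_w/h\rfloor-1\}\quad\text{if }\|x_w\|_\infty\le J,\qquad j(w)=0\quad\text{otherwise}.
\]
Suppose that $j=j(w)\ge1$. The layers after the $j$th contribute at most $J\beta^j$ to each entry of \eqref{eq:layer}. Also $\eta_0\le\beta^j$ and $c_w\ge jh+h$. So $(x_{w,1},\beta x_{w,2},\dots,\beta^{j-1}x_{w,j})$ is $2J\beta^j$-consistent. Consequently some label proposes all slots of the first $j$ layers with error at most
\[
\delta_1=2HJ\beta .
\]
Fix one such label and call it the \emph{true label} of $w$. If $j(w)=0$, the true label is the empty one. A slot is \emph{revealed} if a true label proposes a value for it.

\paragraph{Step 2: most left vertices see enough revealed slots.} We have $\sum_wc_w\ge\alpha_0k-D\ge(R+7\nu)nD$. Since $\sum_w\|x_w\|^2\le n$, at most $\nu n$ vertices have $\|x_w\|_\infty>J$. Every other vertex has $j(w)h\ge c_w-2h$. Therefore
\[
\frac1n\sum_w\frac{j(w)}J\ge R+4\nu .
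\]
The fraction of revealed slots at a left vertex $u$ is $p_u=\sum_wP_{uw}\,j(w)/J$. The numbers $p_u$ have mean at least $R+4\nu$, and their variance is at most $\omega^2$ by Fact \ref{fact:exp}. Call $u$ \emph{good} if $p_u\ge R+3\nu$. All but $\omega^2n/\nu^2$ left vertices are good, and a good vertex has at least $t+h$ revealed slots.

\paragraph{Step 3: labels on the left.} For each slot of $u$, collect the at most $\ell_1$ values proposed by the labels of its right endpoint. Apply Lemma \ref{lem:local}(ii) to these sets, with $s=t$ and tolerance $\delta_1$. The at most $\ell$ outputs are the labels of $u$.

A left label $a$ \emph{matches} a right label at a common slot if the right label proposes a value there that is within $2H\delta_1$ of the corresponding entry of $G_ta$. The \emph{score} of $a$ is the number of slots at which it matches the true label of the right endpoint, divided by $D$. Scores have two properties.
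\begin{itemize}
\item[(A)] A good vertex $u$ has a label of score at least $t/D+\nu$. Indeed, $m_u$ is $\delta_1$-consistent, so some label is within $H\delta_1$ of it in $\ell_\infty$. This label matches at every revealed slot.
\item[(B)] A label $a$ of $u$ with score at least $t/D$ satisfies $\|a-m_u\|_\infty\le\delta_2:=3H^2\delta_1$. Indeed, $t$ entries of $G_t(a-m_u)$ are at most $3H\delta_1$ in absolute value, and Lemma \ref{lem:local}(i) applies.
\end{itemize}

\paragraph{Step 4: guessing the scores.} Pad every vertex to exactly $\ell$ labels, using dummies that match nothing. A left dummy has the value $0$. Let $M$ be the $n\ell\times n\ell$ matrix whose entry at $((u,a),(w,b))$ is the number of slots between $u$ and $w$ at which $a$ matches $b$, divided by $D$. The decoder can compute $M$. The vector of scores is $M\chi$, where $\chi$ is the indicator of the true labels and $\|\chi\|=\sqrt n$.

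We have $0\le M\le\ell Q$ for $Q=P\otimes\frac1\ell\mathbf 1\mathbf 1^\top$. Hence $\|M\|\le\ell$. By Lemma \ref{lem:rank} and the choice of $\omega$, at most $4\ell^4/\tau^4$ singular values of $M$ are at least $\tau$. A finite-precision singular value decomposition therefore gives a matrix $M'$ of rank at most $4\ell^4/\tau^4$ with $\|M-M'\|\le3\tau/2$. In the range of $M'$, take a $(\tau\sqrt n/2)$-net of the ball of radius $2\ell\sqrt n$. Its size is bounded by a constant $N_0$, and one of its points $f$ satisfies
\[
\|f-M\chi\|\le2\tau\sqrt n .
\]

For each point of the net, let every left vertex choose the label with the largest coordinate, and concatenate the choices into $\tilde m\in\R^{nt}$. Consider the point $f$. For all but $16\tau^2n/\nu^2$ left vertices, each of the vertex's coordinates of $f$ is within $\nu/2$ of the score. If such a vertex is good, then by (A) its chosen label has score at least $t/D$, and by (B) $\|\tilde m_u-m_u\|_\infty\le\delta_2$. The fraction of remaining left vertices is at most $17\tau^2/\nu^2\le1/(16\Delta^2)$.

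\paragraph{Step 5: LP decoding.} For each $\tilde m$, compute a minimizer $\hat v$ of $\|\tilde m-E\hat v\|_1$. Consider again the $\tilde m$ obtained from $f$. Let $S$ be the set of coordinates of the remaining vertices of Step 4, and put $e=E(\hat v-v)$. By Fact \ref{fact:kashin},
\[
\|e_S\|_1\le\sqrt{|S|}\,\|e\|\le\frac{\sqrt{nt}}{4\Delta}\|e\|\le\tfrac14\|e\|_1 .
\]
Optimality of $\hat v$ and the triangle inequality give $\|e\|_1\le2\|e_S\|_1+2\|(\tilde m-m)_{S^c}\|_1$. Hence $\|e\|_1\le4nt\delta_2$ and $\|e\|\le4\Delta\sqrt{nt}\,\delta_2$. It follows that
\[
\|\hat v-v\|\le8\Delta\sqrt t\,\delta_2\le48\Delta DH^3J\beta=\tfrac14 .
\]
Finally, round the coordinates of each $\hat v$ to multiples of $1/(4k)$, which moves it by at most $1/4$. Return the rounded vectors of norm at most $2$. \qed

\subsection{Proof of Lemma \ref{lem:list}}

We work on the event $\|\Gamma\|\le4\sqrt k$, on which $\|Z\|\le\sqrt k$. In this proof $C$ denotes constants that depend only on $L$ and $\gamma$.

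\paragraph{Staircases.} Let $1\le w\le L$ and $p\le L+1$. Consider points $u_1,\dots,u_p\in\R^d$, each with a \emph{level} in $\{0,\dots,w\}$. They form a \emph{$(w,\delta)$-staircase} if they have norm at most $1$ and there are orthonormal $f_1,\dots,f_w$ such that:
\begin{itemize}
\item each point of level $j$ lies in $\mathrm{span}(f_1,\dots,f_j)$;
\item each point $u$ of level $j\ge1$ has $|\ip{u}{f_j}|\ge\delta$.
\end{itemize}
A \emph{pattern} is a sequence of sets $T_1,\dots,T_k\subseteq\{1,\dots,p\}$, each containing at most one point of each level. Its \emph{weight} is $\sum_i(|T_i|-1)_+$. It \emph{occurs with tolerance $\tau$} if $|\ip{z_i}{u_a-u_b}|\le\tau$ for all $i$ and all $a,b\in T_i$.

\medskip\noindent\textbf{Claim.} \emph{For every $\delta\in(0,1)$ there is $\tau=\tau(\delta)\in(0,\delta)$ such that the following holds with probability $1-o(1)$. If each point of a tuple is within $\tau$ of the corresponding point of a $(w,\delta)$-staircase, then every pattern that occurs for the tuple with tolerance $\tau$ has weight at most $w(d+\gamma k)$.}

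\medskip
To prove the claim, fix $w$, $p$ and the levels, for which there are boundedly many choices. A staircase is a Lipschitz function of $w$ unit vectors and $pw$ coefficients in $[-1,1]$. So the staircases have a $\tau$-net, itself consisting of staircases, of size at most $(C/\tau)^{w(d+p)}$.

Suppose that a tuple violates the claim, and move it to a nearby point of the net. Each displacement $e$ has $\|e\|\le2\tau$, so $\|Ze\|\le2\tau\sqrt k$. By Markov's inequality, in all but $\gamma k/2$ rows we have $|\ip{z_i}{e}|\le C\tau$ for all $p$ displacements. Emptying $T_i$ in the exceptional rows loses weight at most $w\gamma k/2$. Undoing the rounding of $\Gamma$ changes each $\ip{z_i}{u_a-u_b}$ by at most $2/k\le\tau$. Thus, for the unrounded matrix, a pattern of weight greater than $w(d+\gamma k/2)$ occurs at a point of the net with tolerance $C\tau$.

Fix that point and that pattern. In row $i$, list the points of $T_i$ by increasing level, and expose the independent Gaussians $\ip{\Gamma_i}{f_1},\ip{\Gamma_i}{f_2},\dots$ in order. Let $u_b$ be the first point and $u_a$ a later one, of level $j$. Then $\ip{z_i}{u_a-u_b}$ depends only on the first $j$ Gaussians, and the coefficient of the $j$th is at least $\zeta\delta$ in absolute value. So each point after the first passes its test with conditional probability at most $C\tau/(\zeta\delta)$. The rows are independent, and there are at most $2^{pk}$ patterns. For small $\tau$ and $k\ge4p/\gamma$, the total probability is at most
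\[
2^{pk}\Big(\frac C\tau\Big)^{w(d+p)}\Big(\frac{C\tau}{\zeta\delta}\Big)^{w(d+\gamma k/2)}
\le\big(C'\tau^{\gamma/4}\big)^k ,
\]
where $C'$ depends only on $L,\gamma,\zeta,\delta$. Choosing $\tau$ with $C'\tau^{\gamma/4}\le1/2$ proves the claim.

\paragraph{Reduction to a staircase.} Put $\delta_1=1/2$, and $\delta_{s+1}=\tau(\delta_s/2)$ for $1\le s\le s_0=(L+1)^2+1$. Assume that the claim holds for all these values $\delta_s/2$, and put $K_0=2/\delta_{s_0+1}$. Given $X$, $y$ and $\eta$, let $S_i=\{v\in X:|y_i-\ip{z_i}{v}|\le\eta\}$. It suffices to prove that
\begin{equation}\label{eq:induct}
\sum_i(|S_i|-1)_+\le(|X|-1)(d+\gamma k).
\end{equation}
We use induction on $|X|$. The case $|X|=1$ is trivial.

If $|X|\ge2$, translate and scale $X$ so that it contains $0$ and its largest norm is $1$. We have divided by more than $K_0\eta$. So any $v,v'\in S_i$ now satisfy $|\ip{z_i}{v-v'}|\le\delta_{s_0+1}$.

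Let $U_0=\{0\}$. Until $U_j$ contains $X$, obtain $U_j$ from $U_{j-1}$ by adjoining a point of $X$ farthest from $U_{j-1}$. Let $f_j$ be a unit vector in $U_j$ orthogonal to $U_{j-1}$. There are at most $(L+1)^2$ numbers $\dist(v,U_j)$ with $v\in X$. Hence some interval $(\delta_{s+1},\delta_s]$ with $s\le s_0$ contains none of them.

Define the level of $v$ as the least $j$ with $\dist(v,U_j)\le\delta_{s+1}$, and let $w$ be the largest level. A point of norm $1$ shows that $w\ge1$. The origin has level $0$. For $1\le j\le w$, some point is farther than $\delta_{s+1}$ from $U_{j-1}$, so the $j$th adjoined point has level exactly $j$. Thus the levels partition $X$ into nonempty parts $X_0,\dots,X_w$.

Project each point of level $j$ onto $U_j$. It moves by at most $\delta_{s+1}$. If $j\ge1$, its component along $f_j$ has absolute value at least
\[
\dist(v,U_{j-1})-\dist(v,U_j)>\delta_s-\delta_{s+1}\ge\delta_s/2 .
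\]
So the projections form a $(w,\delta_s/2)$-staircase. Let $b_i$ be the number of parts that meet $S_i$, and form $T_i$ by taking one point of $S_i$ from each of them. The claim gives $\sum_i(b_i-1)_+\le w(d+\gamma k)$. Moreover,
\[
(|S_i|-1)_+=(b_i-1)_++\sum_{j=0}^w(|S_i\cap X_j|-1)_+ .
\]
Apply the induction hypothesis to each part, in the original coordinates. Since $w+\sum_j(|X_j|-1)=|X|-1$, we obtain \eqref{eq:induct}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Assume the conclusions of Lemmas \ref{lem:halve} and \ref{lem:list}, and $\|\Gamma\|\le4\sqrt k$. Then $\|\zeta\Gamma\|\le\eta_0\sqrt{\gamma k}/2$ and $\|Z\|\le\sqrt k$. Let $\mathcal V$ be the set \eqref{eq:V}. We show that whenever the loop condition is tested, $|X|\le L$ and $X$ $r$-covers $\mathcal V$.

\emph{Initialization.} Let $v\in\mathcal V$ and $\eta'=\|y\|_\infty+\eta$. At tolerance $\eta'$, the vectors $0$ and $v$ have total agreement at least $k+\alpha k$ with the zero word. By \eqref{eq:alpha} this exceeds $k+d+\gamma k$. So Lemma \ref{lem:list} forces $\|v\|\le K_0\eta'\le r$.

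\emph{Line 1.} Suppose that $v\in\mathcal V$ and $\|v-x\|\le s$, and put $v'=(v-x)/s$. The loop condition gives $\eta/s\le\eta_0/2$. Hence $Zv'$ and $(y-Zx)/s$ agree within $\eta_0/2$ in at least $\alpha k$ entries. At most $\gamma k$ entries of $\zeta\Gamma v'$ exceed $\eta_0/2$ in absolute value. So
\[
\agr_{\eta_0}\big(Z_0v',(y-Zx)/s\big)\ge(\alpha-\gamma)k ,
\]
and Lemma \ref{lem:halve} produces a point within $s/2$ of $v$. After line 1, the set $X$ therefore $s$-covers $\mathcal V$ with $s=r/2^q\ge\eta$.

\emph{Line 2.} If $\|x-v\|\le s$ and $v\in\mathcal V$, then at most $\gamma k$ entries of $Z(x-v)$ exceed $s/\sqrt\gamma$ in absolute value. Since $\eta+s/\sqrt\gamma\le As$, the point $x$ is kept.

\emph{Line 3.} The covering radius becomes at most $(K_0A+1)s\le r/2$. If $L+1$ points remained, Lemma \ref{lem:list} at tolerance $As$ would give $(L+1)(\alpha-\gamma)\le1+L(R+\gamma)$. This contradicts \eqref{eq:alpha}.

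At termination $r<K\eta$, where $K=2^{q+1}/\eta_0$. There are $O(\log(2+\|y\|_\infty/\eta))$ rounds, and $X$ never has more than $LN_0^q$ points. Each point is a sum of rounded outputs of $\Halve$ multiplied by powers of two, so all bit lengths stay polynomial. \qed

\subsection{Proof of Theorem \ref{thm:grad}}

(a) Choose $\gamma'>0$ with $\rho'=\rho+3\gamma'<\rho_L(R)$. Take $Z$ from Theorem \ref{thm:main}, with fraction $\rho'$ and dimension $d+1$. Write its rows as $z_i=(z_{i0},z_i')$. Call a row \emph{regular} if
\[
\gamma'\zeta/2\le|z_{i0}|\le1/\sqrt{\gamma'}\qquad\text{and}\qquad\|z_i\|^2\le(d+1)/\gamma' .
\]
Every column of $Z$ has norm at most $\sqrt k$, so each of the two upper bounds fails for at most $\gamma'k$ rows. Given $Z_0$, the lower bound fails independently in each row with probability at most $\gamma'/2$, by \eqref{eq:Z}. With probability $1-o(1)$, at most $3\gamma'k$ rows are therefore irregular.

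For a regular row let $g_i=z_i'/z_{i0}$, and let $y_i$ be $z_{i0}$ times the value reported at $\theta+\sigma g_i$. For the other rows put $g_i=0$ and $y_i=0$. Let $v=(F(\theta),\sigma\nabla F(\theta))$. Since $\|g_i\|^2=O(d)$, every regular honest row satisfies
\[
|y_i-\ip{z_i}{v}|\le|z_{i0}|\big(\epsilon+\tfrac12\lambda\sigma^2\|g_i\|^2\big)\le C\epsilon
\]
for a constant $C$. There are at least $(1-\rho')k$ such rows. Algorithm 1 with $\eta=C\epsilon$ returns at most $L$ vectors $v_j$. One of them, say $v_1$, is within $KC\epsilon$ of $v$. Output the last $d$ coordinates of each $v_j$, divided by $\sigma$. This proves (a), because $\epsilon/\sigma=\sqrt{\epsilon\lambda d}$.

(b) Put $c=1/(4L^3)$. We first find $u\in\R^d$ with $\|u\|\le1$ and
\begin{equation}\label{eq:sep}
|\ip{v_i-v_j}{(1,u)}|\ge\tfrac c2\|v_i-v_j\|\qquad\text{for all }i,j .
\end{equation}
The last $d$ coordinates of the $v_j$ span a space of dimension $p\le L$. If $p=0$, take $u=0$. Otherwise let $u$ be uniform in the cube $[-p^{-1/2},p^{-1/2}]^p$, in an orthonormal basis of this space. Let $(a,b)$ be a nonzero difference $v_i-v_j$, normalized to length one.
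\begin{itemize}
\item If $\|b\|\le1/2$, then $|a+\ip bu|\ge(\sqrt3-1)/2>c$.
\item Otherwise some coordinate of $b$ is at least $1/(2\sqrt p)$ in absolute value. Then $a+\ip bu$ has density at most $p$, and lies in $(-c,c)$ with probability at most $2cL$.
\end{itemize}
There are at most $L^2/2$ pairs, so some $u$ satisfies \eqref{eq:sep} with $c$ in place of $c/2$. A search over a grid of constant size then finds one that satisfies \eqref{eq:sep}.

Make the trusted evaluation at $\theta+\sigma u$. Its result is within $\epsilon+\lambda\sigma^2/2\le2\epsilon$ of $\ip{v}{(1,u)}$. Select the $v_j$ for which $\ip{v_j}{(1,u)}$ is closest to the result. Both $v_j$ and $v_1$ predict the result within $(2+\sqrt2KC)\epsilon$. So \eqref{eq:sep} gives $\|v_j-v_1\|=O(\epsilon)$, and hence $\|v_j-v\|=O(\epsilon)$. Divide by $\sigma$ as before, and take $K'$ large enough for both parts. \qed

\subsection{Proof of Theorem \ref{thm:concave}}

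Let $\hat g_t$ be the estimate at $\theta_t$, and let $r_t=\|\theta_t-\theta^*\|$. Concavity and smoothness give
\[
F(\theta^*)-F(\theta_{t+1})\le\ip{\nabla F(\theta_t)}{\theta^*-\theta_{t+1}}+\tfrac\lambda2\|\theta_{t+1}-\theta_t\|^2 .
\]
Since $\theta_{t+1}$ is the projection of $\theta_t+\hat g_t/\lambda$ onto $\Theta$,
\[
\ip{\hat g_t}{\theta^*-\theta_{t+1}}\le\lambda\ip{\theta_{t+1}-\theta_t}{\theta^*-\theta_{t+1}}
=\tfrac\lambda2\big(r_t^2-r_{t+1}^2-\|\theta_{t+1}-\theta_t\|^2\big).
\]
Using $\|\hat g_t-\nabla F(\theta_t)\|\le\xi$, we get $F(\theta^*)-F(\theta_{t+1})\le\frac\lambda2(r_t^2-r_{t+1}^2)+\mathcal B\xi$. Sum over $t=0,\dots,T-1$. \qed

\subsection{Proof of Theorem \ref{thm:strong}}

Let $\kappa=\lambda/\mu$. The map $\theta\mapsto\theta+\nabla F(\theta)/\lambda$ fixes $\theta^*$ and is $(1-1/\kappa)$-Lipschitz. From a point $\theta$, take $\lceil7\kappa\rceil$ such steps, branching over all candidates of Theorem \ref{thm:grad}(a). This uses a bounded number of batches and gives a set $\Psi(\theta)$ of at most $M=L^{\lceil7\kappa\rceil}$ points. Since $e^{-7}<1/1000$, the branch that always takes an accurate candidate ends at a point $\psi$ with
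\begin{equation}\label{eq:psi}
\|\psi-\theta^*\|\le\tfrac1{1000}\|\theta-\theta^*\|+\xi/\mu .
\end{equation}

\emph{One round.} Suppose that $|X|\le(M+1)^{M+1}$ and that $X$ has a point within $r\ge1000\xi/\mu$ of $\theta^*$. Put $s=r/500$. By \eqref{eq:psi}, the set $Y=\bigcup_{\theta\in X}\Psi(\theta)$ has a point $x^*$ within $s$ of $\theta^*$. Compute $\Psi(\theta)$ for every $\theta\in Y$. Keep $x\in Y$ if
\[
\dist(x,\Psi(\theta))\le\tfrac1{1000}\|\theta-x\|+2s\qquad\text{for all }\theta\in Y .
\]
By \eqref{eq:psi} and $\xi/\mu\le s/2$, the point $x^*$ is kept. Let $X'$ be a maximal set of kept points with pairwise distances greater than $100s$. It has a point within $101s\le r/2$ of $\theta^*$.

\emph{The size of $X'$.} For distinct $\theta,x\in X'$, choose $\psi_\theta(x)\in\Psi(\theta)$ within $\|\theta-x\|/10$ of $x$. This is possible because $2s\le\|\theta-x\|/50$. Then
\begin{equation}\label{eq:same}
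\psi_\theta(x)=\psi_\theta(x')\quad\Longrightarrow\quad\|x-x'\|\le\tfrac1{10}\big(\|\theta-x\|+\|\theta-x'\|\big).
\end{equation}
Suppose that $|X'|\ge(M+1)^{M+1}$. Pick $x_1\in X'$, pass to a largest subset of the other points on which $\psi_{x_1}$ is constant, and repeat. This gives distinct points $x_1,\dots,x_{M+2}$ such that each $\psi_{x_i}$ is constant on the later ones. Let $z=x_{M+2}$. Since $\psi_z$ takes at most $M$ values, $\psi_z(x_i)=\psi_z(x_j)$ for some $i<j\le M+1$. Put $a=\|x_j-z\|$, $b=\|x_i-x_j\|$ and $c=\|x_i-z\|$. Applying \eqref{eq:same} at $x_i$ and at $z$ gives $a\le(b+c)/10$ and $b\le(a+c)/10$. Since $c\le a+b$, it follows that $a+b\le3(a+b)/10$, which is impossible.

So $X'$ obeys the same size bound as $X$, and the number of batches in a round is bounded in terms of $L$ and $\kappa$. Start from $X=\{\theta_0\}$ and $r=\max\{\mathcal B,1000\xi/\mu\}$. Perform $T$ rounds, replacing $X$ by $X'$ and $r$ by $\max\{r/2,1000\xi/\mu\}$ each time. \qed

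\end{document}
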